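# The exact limit of stability-based risk certificates for the SVM with Gaussian randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rivasplata et al. (2018) combined stability with the PAC-Bayes theorem to certify the risk of a Support Vector Machine under Gaussian randomization. We determine how far that certificate can be improved. Let $\epsilon$ be the ratio of the SVM parameter $C$ to the noise level, and let $\hat R$ be the training error. We construct examples whose risk approaches $\Phi(\Phi^{-1}(\hat R)+\epsilon)$, where $\Phi$ is the normal distribution function. We then prove that asymptotically no distribution does worse, at any confidence level with $\log(1/\delta)=o(n)$. The examples also show that no choice of prior lets the PAC-Bayes-kl bound reach this curve, since its divergence term stays at $\epsilon^2/2$ per example. We give two finite-sample bounds as well. The first attains the constant $1/2$ and replaces worst-case stability by the observed dual variables. The second removes the additive stability term and gives risk $n^{-1+o(1)}$ at small training error.

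## 1 Introduction

This paper concerns a meeting point of algorithmic stability and PAC-Bayes analysis. Rivasplata, Parrado-Hernández, Shawe-Taylor, Sun and Szepesvári (2018) observed that the output of a stable algorithm concentrates around its mean, which makes that mean a good center for a Gaussian prior. Their main application is a risk certificate for the randomized SVM. We ask what the best certificate of this kind is.

The stability analysis of Bousquet and Elisseeff (2002) was sharpened by Feldman and Vondrák (2019), Bousquet et al. (2020) and Nguyen-Cung and Nguyen (2026a,b). For general uniformly stable algorithms the matter is now settled: the stability coefficient must be multiplied by $\log(1/\delta)$ (Dewasurendra, 2026). That lower bound uses a specially built algorithm, and leaves the case of the SVM open.

We show that the SVM needs no such multiplier, and we identify the whole limiting trade-off between training error and risk. The lower bound comes from examples in which the SVM can be solved by hand. Most of the work goes into proving that these examples are the worst ones. The proofs use a property stronger than stability: adding or removing training examples can be undone exactly by a linear perturbation of the objective.

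## 2 Main results

Let $\varphi$ be a feature map into a separable Hilbert space $\mathcal H$. We assume a normalized kernel, $\|\varphi(x)\|=1$, such as the Gaussian kernel. A labelled example $(X,Y)$ with $Y\in\{-1,1\}$ enters only through the unit vector $Z=Y\varphi(X)$. We write $P$ for its law, $S=(Z_1,\dots,Z_n)$ for an i.i.d. sample, and $P_n$ for the empirical measure. The integral of $f$ under a measure $\nu$ is written $\nu f$.

The SVM without offset returns
$$
W=\operatorname*{arg\,min}_{w}\ \tfrac12\|w\|^2+C\sum_{i=1}^n(1-\langle w,Z_i\rangle)_+ .
$$
In the notation of Rivasplata et al., $C=1/(\lambda n)$. The solution has the form $W=\sum_i\alpha_iZ_i$, with dual variables $\alpha_i\in[0,C]$.

The randomized classifier draws its weight from $Q=\mathcal N(W,\sigma^2I)$ (see Appendix B). Its average empirical and theoretical 0-1 risks are
$$
\hat R=P_n\,\Phi\bigl(-\langle W,z\rangle/\sigma\bigr),\qquad R=P\,\Phi\bigl(-\langle W,z\rangle/\sigma\bigr).
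$$
We write $\mathrm{kl}$ for the divergence between Bernoulli laws, and $\mathrm{kl}_+(r\|r')=\mathrm{kl}(r\|r')\mathbf 1[r<r']$. Throughout,
$$
\epsilon=C/\sigma,\qquad G_\epsilon(r)=\Phi\bigl(\Phi^{-1}(r)+\epsilon\bigr).
$$

### 2.1 A lower bound for the SVM with Gaussian randomization

**Theorem 1.**

*(a) Let $C,\sigma>0$ and $u\ge0$ satisfy $\sigma u+C\le1$, and let $n\ge\max\{2,1+u/\epsilon\}$. There is a distribution $P$ with the following property. For every prior $Q_0$, which may depend on $P$, with probability $\ge1-2/n$,*
$$
\hat R=\Phi(-u-\epsilon),\qquad G_\epsilon(\hat R)-\frac1n\le R\le G_\epsilon(\hat R),
$$
*and*
$$
KL(Q\|Q_0)\ge\frac{n\epsilon^2}{2}-\epsilon u-\log n-1 .
$$

*(b) Let $\epsilon,\eta>0$ and $r\in(0,1)$. There are $C,\sigma$ with $C/\sigma=\epsilon$, and a distribution for each $n$, such that $|\hat R-r|\le\eta$ and $|R-G_\epsilon(r)|\le\eta$ with probability tending to one.*

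The theorem sets two limits. No valid certificate can lie below $G_\epsilon$. In addition, no prior brings the divergence per example asymptotically below $\epsilon^2/2$, however small the true risk is.

### 2.2 A matching upper bound

The next result says that test margins fall short of training margins by essentially at most $C$.

**Theorem 2.** *There is a universal constant $K$ for which the following holds. Let $\delta\in(0,1)$, $L=\lceil\log(2/\delta)\rceil<n$, and $\eta=K(\log(n/L))^{-1/6}$. For every $P$ and $C$, with probability $\ge1-\delta$,*
$$
\forall\theta\in\mathbb R,\qquad P\bigl[\langle W,z\rangle\le\theta\bigr]\le P_n\bigl[\langle W,z\rangle\le\theta+(1+\eta)C\bigr]+\eta . \tag{1}
$$
*On the same event, $R\le G_{(1+\eta)\epsilon}(\hat R)+\eta$ for all $\sigma>0$.*

Note that $\eta\to0$ whenever $\log(1/\delta)=o(n)$. This condition is needed even to estimate the risk of one fixed classifier.

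Call a continuous function $F(r,\epsilon)$ an *asymptotically valid certificate* if, for all $C,\sigma,\eta>0$,
$$
\sup_P\ \Pr\bigl[R>F(\hat R,C/\sigma)+\eta\bigr]\to0\qquad\text{as }n\to\infty .
$$

**Corollary 3.** *$F$ is asymptotically valid if and only if $F(r,\epsilon)\ge G_\epsilon(r)$ for all $r\in(0,1)$ and $\epsilon>0$.*

Necessity follows from Theorem 1(b) and continuity. Sufficiency follows from Theorem 2 with $\delta=1/n$, since $G_{(1+\eta)\epsilon}\le G_\epsilon+\eta\epsilon$.

### 2.3 Two bounds with explicit constants

The remainder in Theorem 2 decays slowly, so we also give finite-sample bounds. The first is computed from the dual solution.

**Theorem 4.** *Fix $C,\sigma>0$ and $p,\delta\in(0,1)$. For every $P$, with probability $\ge1-\delta$,*
$$
\mathrm{kl}(\hat R\|R)\le\frac{\sum_i\alpha_i^2}{2p\,\sigma^2n}+\frac{\log\frac{n+1}{\delta}}{(1-p)\,n}.
$$
*In particular, using $\alpha_i\le C$ and optimizing $p$, with probability $\ge1-\delta$,*
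$$
\mathrm{kl}(\hat R\|R)\le\Bigl(\frac{\epsilon}{\sqrt2}+\sqrt{\tfrac1n\log\tfrac{n+1}{\delta}}\ \Bigr)^2. \tag{2}
$$

The leading term $\epsilon^2/2$ has the best possible constant. Indeed, $\mathrm{kl}(r\|G_\epsilon(r))\sim(1-r)\epsilon^2/2$ as $\epsilon\to\infty$. Taking $r$ small in Theorem 1(b) shows that no bound $\mathrm{kl}_+(\hat R\|R)\le c\,\epsilon^2+o(1)$ with $c<1/2$ holds for all $\epsilon$.

When $\hat R$ is near zero, (2) certifies nothing below $1-e^{-\epsilon^2/2}$. The second bound removes this floor.

**Theorem 5.** *Fix $C,\sigma>0$, $n\ge3$, $\delta\in(0,1)$ and a level $\kappa$ with $\frac2n\log\frac n\delta\le\kappa\le\frac1e$. Put*
$$
t=\sqrt{2\log(1/\kappa)},\qquad M=\lceil\log_2\log(2/\kappa)\rceil .
$$
*For every $P$, with probability $\ge1-\delta$,*
$$
\hat R\le\kappa\quad\Longrightarrow\quad R\le120\,\kappa\,\exp\bigl(2(M+1)(t+1)\epsilon\bigr).
$$

For fixed $\epsilon$ and $\kappa\to0$ the right side is $\kappa^{1-o(1)}$. In the same limit, $G_\epsilon(\kappa)=\kappa\exp((1+o(1))\,t\epsilon)$. By Theorem 1(a), the exponential factor is therefore necessary, and its exponent is optimal up to a factor $O(\log\log(1/\kappa))$.

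## 3 Comparison to other bounds

### 3.1 The P@EW bound of Rivasplata et al.

Their Corollary 3 states that with probability $\ge1-2\delta$,
$$
\mathrm{kl}_+(\hat R\|R)\le2\epsilon^2\Bigl(1+\sqrt{\tfrac12\log\tfrac1\delta}\Bigr)^2+\frac1n\log\frac{n+1}\delta .
$$
At 95% confidence the coefficient of $\epsilon^2$ is about $11.1$, against $0.5$ in (2). The table shows the limits as $n\to\infty$ at this confidence, for $\hat R=0.01$ and $\epsilon=1/4$.

| Certificate | Certified risk |
|---|---|
| P@EW | 0.53 |
| Bound (2) | 0.058 |
| Optimal value $G_\epsilon(\hat R)$ | 0.019 |

P@EW is an instance of the PAC-Bayes-kl bound (Langford, 2005), whose right side is $\frac1n\bigl(KL(Q\|Q_0)+\log\frac{n+1}\delta\bigr)$. In the example of Theorem 1(a), this is at least $\epsilon^2/2-(\epsilon u+1)/n$ with high probability, for any prior. Fix $\epsilon$, and take $u=\sqrt{2\log n}$ and $\sigma=1/(u+\epsilon)$. Every prior then gives a certificate of at least $1-e^{-\epsilon^2/2}-o(1)$. The true risk is at most $1/n$, and Theorem 5 certifies $n^{-1+o(1)}$.

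### 3.2 Bounds from uniform stability and privacy

The averaged loss of $Q$ is uniformly stable with a coefficient of order $\epsilon$. The optimal bound for such losses (Nguyen-Cung and Nguyen, 2026a,b) gives a gap of order $\epsilon\log(1/\delta)+\sqrt{\log(1/\delta)/n}$. One can also regard $Q$ as a Gaussian mechanism and apply a privacy transfer theorem (Bassily et al., 2016). This gives a term of order at least $\epsilon\sqrt{\log(1/\delta)}$. For fixed $\epsilon$ and $\delta=1/n$, both bounds become trivial as $n$ grows.

### 3.3 The leave-one-out bound of Jaakkola and Haussler

Jaakkola and Haussler (1999) bound the leave-one-out error by the fraction of examples with $\langle W,Z_i\rangle\le\alpha_i$. For $C<1$ this fraction equals $P_n[\langle W,z\rangle\le C]$. Their result controls the risk in expectation over the sample.

In expectation, the curve $G_\epsilon$ also follows from a leave-one-out argument. It is the Gaussian testing curve used by Dong et al. (2022). What is new in Theorem 2 is that these inequalities hold, up to $\eta$, for the sample at hand with overwhelming probability. The case $\theta=0$ of (1) applies to the SVM without randomization.

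### 3.4 Margin and support vector bounds

Margin bounds (Grønlund et al., 2020; Hanneke and Kontorovich, 2026) depend on $\|W\|^2/(n\cdot\text{margin}^2)$. In Theorem 1(a) this quantity equals $\epsilon/(u+\epsilon)$, while the risk is at most $e^{-u^2/2}$. Bounds that count support vectors (Campi and Garatti, 2021) are trivial there, because every example is a support vector. Zhou et al. (2022) obtain sharp constants for linear predictors with Gaussian features. Our bounds allow any distribution of unit feature vectors.

## 4 Proofs

We use the following standard facts. For the second see Langford (2005), and for the others see Boucheron et al. (2013).

- **Change of measure.** $Qf\le KL(Q\|Q_0)+\log Q_0e^f$ for $Q$-integrable $f$.
- **Binomial moment.** If $m\hat r$ is Binomial$(m,r)$, then $\mathbb E\,e^{m\,\mathrm{kl}(\hat r\|r)}\le m+1$.
- **Bounded differences.** Suppose $D$ depends on $m$ independent variables, and changing one of them changes $D$ by at most $1$. Then $\mathbb E\,e^{s(D-\mathbb ED)}\le e^{s^2m/8}$, and $D\le\mathbb ED+\sqrt{mL/2}$ with probability $\ge1-e^{-L}$.
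- **Symmetrization and contraction.** If $\chi$ is $(1/\gamma)$-Lipschitz and $\|z\|\le1$, then $\mathbb E\sup_{\|v\|\le\rho}(P_n-P)\chi(\langle v,z\rangle)\le2\rho/(\gamma\sqrt n)$.
- **VC bound.** For a class of sets of VC dimension $V$, $\mathbb E\sup_A m|P_m(A)-P(A)|$ is at most a universal constant times $\sqrt{Vm}$.

### 4.1 Linear perturbations of the SVM

Given unit vectors $z_i$, a constant $C'>0$ and $b\in\mathcal H$, let
$$
w(b)=\operatorname*{arg\,min}_w\ \tfrac12\|w\|^2+C'\sum_i(1-\langle w,z_i\rangle)_++\langle b,w\rangle .
$$
The optimality conditions say that $w=w(b)$ if and only if there are $\alpha_i\in[0,C']$ with
$$
w+b=\sum_i\alpha_iz_i,\qquad \alpha_i=C'\text{ if }\langle w,z_i\rangle<1,\qquad\alpha_i=0\text{ if }\langle w,z_i\rangle>1. \tag{3}
$$
For two solutions $w=w(b)$ and $w'=w(b')$, these conditions give $(\alpha_i-\alpha_i')\langle w-w',z_i\rangle\le0$ for every $i$. Summing yields $\langle w-w',\,w-w'+b-b'\rangle\le0$, and hence
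$$
\|w(b)-w(b')\|\le\|b-b'\|. \tag{4}
$$

Fix $p\in(0,1)$ and put $q=1-p$. For $T\subset[n]$, let $W_T$ be the SVM trained on $(Z_i)_{i\in T}$ with constant $C/p$. We write $\mathbb E_T$ for the average over a random $T$ that contains each index independently with probability $p$. The next lemma applies the classical stability argument for SVMs (Steinwart and Christmann, 2008, Chapter 5) to this subsampling.

**Lemma 6.** *For every sample,*
$$
\mathbb E_T\|W-W_T\|^2\le\frac qp\sum_i\alpha_i^2 .
$$
*Moreover $\|W_{T\cup\{i\}}-W_T\|\le C/p$ for all $T$ and $i$.*

*Proof.* The vector $W$ satisfies (3) for the problem on $T$, with coefficients $\alpha_i/p$ and
$$
b=\sum_{i=1}^n\bigl(\mathbf 1[i\in T]/p-1\bigr)\alpha_iZ_i .
$$
The factors in parentheses are independent, with mean zero and variance $q/p$. Now apply (4) with $b'=0$.

For $i\notin T$, the vector $W_{T\cup\{i\}}$ satisfies (3) on $T$ with $b=-\alpha_i'Z_i$, where $\alpha_i'\le C/p$ is its own $i$th dual variable. Apply (4) again. ∎

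### 4.2 The examples: proof of Theorem 1

Let $e_0,e_1,\dots$ be orthonormal. Each example gets a private coordinate, a familiar device (e.g. Shalev-Shwartz et al., 2010), and one shared coordinate that sets the test margin. Any law of $Z$ is realized by taking $Y$ to be an independent fair sign and $\varphi(X)=YZ$.

**Part (a), the risks.** Put $a^2=u/((n-1)\epsilon)\le1$ and $N=\lceil n^3e^{\epsilon^2}\rceil$. Let
$$
Z=a\,e_0+\sqrt{1-a^2}\,e_J,\qquad J\text{ uniform on }[N].
$$
The indices $J_1,\dots,J_n$ are distinct with probability $\ge1-1/n$. In that case $C\sum_iZ_i$ has margin
$$
C\bigl(1+(n-1)a^2\bigr)=C+\sigma u\le1
$$
on every training example. By (3) it equals $W$. Thus $\hat R=\Phi(-u-\epsilon)$ and $G_\epsilon(\hat R)=\Phi(-u)$.

An example with an unseen index has margin $Cna^2=\sigma un/(n-1)$. All margins are at least $\sigma u$, so $R\le\Phi(-u)$. Since $u\Phi'(u)\le1/4$,
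$$
R\ge\Bigl(1-\frac nN\Bigr)\Phi\Bigl(-\frac{un}{n-1}\Bigr)\ge\Phi(-u)-\frac1{4(n-1)}-\frac1{2n^2}\ge\Phi(-u)-\frac1n .
$$

**Part (a), the divergence.** Let $\mu=\epsilon\sqrt{1-a^2}$, write $w_j=\langle w,e_j\rangle$, and define
$$
f_S(w)=\sum_{i=1}^n\log\frac{\exp(\mu w_{J_i}/\sigma)}{N^{-1}\sum_{j=1}^N\exp(\mu w_j/\sigma)} .
$$
For every fixed $w$ we have $\mathbb E_S\,e^{f_S(w)}=1$. By Markov's inequality, $Q_0e^{f_S}\le n$ with probability $\ge1-1/n$.

Suppose the indices are distinct. Under $Q$, the variable $w_j/\sigma$ is $\mathcal N(\mu,1)$ for the $n$ observed indices and $\mathcal N(0,1)$ for the others. Jensen's inequality, applied to the denominator, gives
$$
Qf_S\ge n\mu^2-n\log\Bigl(e^{\mu^2/2}\bigl(1+\tfrac nNe^{\mu^2}\bigr)\Bigr)\ge\frac{n\mu^2}2-1 .
$$
Also $n\mu^2=n\epsilon^2-\epsilon un/(n-1)\ge n\epsilon^2-2\epsilon u$. Change of measure now gives the claim.

**Part (b).** Put $u=-\Phi^{-1}(r)-\epsilon$. If $u\ge0$, use part (a) with $\sigma$ small.

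If $u<0$, take $\sigma$ so small that $C\le1$ and $a:=\sigma u>-1/4$. Let $Z=e_0$ with probability $2|a|$. Otherwise let $Z=ae_0+\sqrt{1-a^2}\,e_J$, with $J$ uniform on $[n^3]$. With probability tending to one, the indices are distinct and the number $n_0$ of copies of $e_0$ lies between $1.5|a|n$ and $3|a|n$.

Give each copy of $e_0$ the coefficient $(1+C|a|(n-n_0))/n_0$, which is at most $C$ for large $n$. Give every other example the coefficient $C$. The resulting vector has margin exactly $1$ on $e_0$, and margin $a+C(1-a^2)<1$ on the other training examples. By (3) it equals $W$. Its margin on an unseen index is $a$. Therefore
$$
\bigl|\hat R-\Phi(-u-\epsilon(1-a^2))\bigr|\le3|a|,\qquad|R-\Phi(-u)|\le2|a|+n^{-2}.
$$
Taking $\sigma$ small enough finishes the proof. ∎

### 4.3 Removing examples: proof of Theorem 4

We learn the prior on part of the sample, as in Ambroladze et al. (2006), and average over a random split, as in Negrea et al. (2019). Lemma 6 bounds the average divergence for *every* sample. This is why no factor $\log(1/\delta)$ multiplies it.

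Let $Q_T=\mathcal N(W_T,\sigma^2I)$. Let $R(w)$ be the 0-1 risk of a weight $w$, and $\hat R_{T^c}(w)$ its error on the examples outside $T$. Define
$$
\xi_T=\int\exp\bigl(|T^c|\,\mathrm{kl}(\hat R_{T^c}(w)\|R(w))\bigr)\,dQ_T(w),
$$
with exponent zero if $T^c$ is empty. The prior $Q_T$ is independent of the examples outside $T$, so $\mathbb E_S\,\xi_T\le n+1$. Hence $\mathbb E_T\,\xi_T\le(n+1)/\delta$ with probability $\ge1-\delta$. Fix such a sample.

Change of measure and joint convexity of $\mathrm{kl}$ give, for each $T$,
$$
|T^c|\;\mathrm{kl}\bigl(Q\hat R_{T^c}\,\|\,R\bigr)\le\frac{\|W-W_T\|^2}{2\sigma^2}+\log\xi_T .
$$
Average over $T$. We have $\mathbb E_T|T^c|=qn$ and $\mathbb E_T\bigl[|T^c|\,Q\hat R_{T^c}\bigr]=qn\hat R$. By convexity, the left side averages to at least $qn\,\mathrm{kl}(\hat R\|R)$. By Lemma 6 and Jensen's inequality, the right side averages to at most
$$
\frac{q}{2p\sigma^2}\sum_i\alpha_i^2+\log\frac{n+1}\delta .
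$$
Divide by $qn$. ∎

### 4.4 Choosing how many to remove: proof of Theorem 2

We hold out about $h$ examples and split $\mathcal H$ into $k$ leading directions and their complement. Such splitting is also used by Zhou et al. (2022). The leading directions cannot overfit the held-out examples if $k\ll h$. The other directions barely move a typical margin if $h$ times the $k$th eigenvalue is small. Since the eigenvalues are summable, some $k$ meets both conditions.

**Step 1: parameters.** Put $\Lambda=\log(n/L)$ and $\tau=\Lambda^{-1/6}$. We may assume that $\Lambda$ exceeds a large universal constant, since otherwise $\eta\ge1$ for a suitable $K$.

Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\mathbb E[Z\otimes Z]$, padded with zeros if needed. They sum to $1$. As $\sum_{L\le k\le\sqrt{nL}}1/k\ge\Lambda/2$, some integer $k\in[L,\sqrt{nL}]$ satisfies
$$
k\,\omega_k\le2/\Lambda=2\tau^6 .
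$$
Let $\Pi$ be the projection onto the first $k$ eigenvectors, and let $\Pi^\perp=I-\Pi$. Set
$$
h=k/\tau^2,\qquad q=h/n,\qquad\rho=C\sqrt h,\qquad\gamma=\tau C .
$$
Then $q\le e^{-\Lambda/2}/\tau^2\le\tau\le1/2$. Write $\Delta_T=W-W_T$. Lemma 6 gives $\mathbb E_T\|\Delta_T\|^2\le2\rho^2$.

**Step 2: the trailing directions.** Let $\chi_v(z)=\min\{1,|\langle\Pi^\perp v,z\rangle|/\gamma\}$. For $\|v\|\le\rho$,
$$
P\chi_v\le\rho\sqrt{\omega_k}/\gamma\le\sqrt2\,\tau .
$$
By contraction and bounded differences, with probability $\ge1-e^{-L}$,
$$
\sup_{\|v\|\le\rho}P_n\chi_v\le\sqrt2\,\tau+\frac{2\sqrt q}{\tau}+\sqrt{\frac L{2n}}\le2\tau .
$$
Since $\chi_{cv}\le c\chi_v$ for $c\ge1$, on this event
$$
\max\{P\chi_v,\,P_n\chi_v\}\le2\tau\,(1+\|v\|/\rho)\qquad\text{for all }v\in\mathcal H. \tag{5}
$$

**Step 3: the leading directions.** Define
$$
D_T=\sup_A\sum_{i\notin T}\bigl(P(A)-\mathbf 1[Z_i\in A]\bigr),
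$$
where $A$ ranges over the sets $\{z:\langle W_T+v,z\rangle\le\theta'\}$ with $v\in\Pi\mathcal H$ and $\theta'\in\mathbb R$.

Given $T$ and the examples in $T$, these sets are halfspaces in the variables $(\langle W_T,z\rangle,\Pi z)$. Their VC dimension is at most $k+2$. The conditional mean of $D_T$ is therefore at most $K_0\sqrt{k|T^c|}$, for a universal $K_0$. By bounded differences,
$$
\mathbb E_S\,\mathbb E_T\exp\Bigl(\tau D_T-\tau K_0\sqrt{k|T^c|}-\tau^2|T^c|/8\Bigr)\le1 .
$$
Apply Markov's inequality in $S$ and then Jensen's inequality in $T$. With probability $\ge1-e^{-L}$,
$$
\mathbb E_TD_T\le K_0\sqrt{kh}+\tau h/8+L/\tau\le(K_0+2)\tau h . \tag{6}
$$

**Step 4: comparing margins.** Both (5) and (6) hold with probability $\ge1-\delta$. Fix such a sample and any $\theta$. Put
$$
U_T=W_T+\Pi\Delta_T=W-\Pi^\perp\Delta_T,\qquad A_T=\{z:\langle U_T,z\rangle\le\theta+\gamma\}.
$$
The set $A_T$ belongs to the class of Step 3.

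If $\langle W,z\rangle\le\theta$, then $z\in A_T$ or $\chi_{\Delta_T}(z)=1$. Thus $P[\langle W,z\rangle\le\theta]\le P(A_T)+P\chi_{\Delta_T}$. Multiply by $|T^c|$ and average over $T$. Since $\mathbb E_T|T^c|^2\le2h^2$, (5) and Cauchy–Schwarz give $\mathbb E_T[|T^c|\,P\chi_{\Delta_T}]\le6\tau h$. With (6), we obtain
$$
h\,P[\langle W,z\rangle\le\theta]\le\mathbb E_T\sum_{i\notin T}\mathbf 1[Z_i\in A_T]+(K_0+8)\tau h. \tag{7}
$$

For $i\notin T$, write
$$
W=U_T+\Pi^\perp\Delta_{T\cup\{i\}}+\Pi^\perp(W_{T\cup\{i\}}-W_T).
$$
The last term has norm at most $C/p$ by Lemma 6. Hence
$$
\mathbf 1[Z_i\in A_T]\le\mathbf 1\bigl[\langle W,Z_i\rangle\le\theta+2\gamma+C/p\bigr]+\chi_{\Delta_{T\cup\{i\}}}(Z_i).
$$
When $i\notin T$, the probability of $T$ is $q/p$ times that of $T\cup\{i\}$. So, by (5),
$$
\mathbb E_T\sum_{i\notin T}\chi_{\Delta_{T\cup\{i\}}}(Z_i)=\frac qp\,\mathbb E_T\sum_{i\in T}\chi_{\Delta_T}(Z_i)\le\frac hp\,\mathbb E_TP_n\chi_{\Delta_T}\le10\tau h .
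$$
Substitute into (7), divide by $h$, and use $1/p\le1+2\tau$:
$$
P[\langle W,z\rangle\le\theta]\le P_n\bigl[\langle W,z\rangle\le\theta+(1+4\tau)C\bigr]+(K_0+18)\tau .
$$
This proves (1).

**Step 5: randomization.** Put $\epsilon'=(1+\eta)\epsilon$ and average (1) over $\theta\sim\mathcal N(0,\sigma^2)$. This gives
$$
R\le\frac1n\sum_iG_{\epsilon'}\bigl(\Phi(-\langle W,Z_i\rangle/\sigma)\bigr)+\eta .
$$
The derivative of $G_{\epsilon'}$ is $\exp(-\epsilon'\Phi^{-1}(r)-\epsilon'^2/2)$, which decreases in $r$. So $G_{\epsilon'}$ is concave, and $R\le G_{\epsilon'}(\hat R)+\eta$. ∎

### 4.5 Adding examples: proof of Theorem 5

Suppose the risk is much larger than the training error. We plant fresh, badly classified examples in the sample. The original sample has few such examples, so approximate knowledge of $W$ would locate the planted ones. We show that this knowledge is cheap to supply. The planted positions would then be more predictable than is possible, unless the original sample was very unlikely.

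Let $\psi(x)=\kappa+\Phi(-x)$ and $\psi_w(z)=\psi(\langle w,z\rangle/\sigma)$. For a list $B$ of unit vectors and a finite nonzero measure $\nu$ on unit vectors, define
$$
\ell_w(B;\nu)=\prod_{z\in B}\frac{\psi_w(z)}{\nu\psi_w},\qquad\bar\ell_{V,s}(B;\nu)=\mathbb E_{w\sim\mathcal N(V,s^2I)}\,\ell_w(B;\nu).
$$
The next lemma follows the Bayesian regret argument of Kakade and Ng (2004). Its proof is in Appendix A.

**Lemma 7.** *For all $W,V\in\mathcal H$ and $s>0$,*
$$
\log\frac{\ell_W(B;\nu)}{\bar\ell_{V,s}(B;\nu)}\le\frac{\|W-V\|^2}{2s^2}+\frac{|B|\,s^2(t+1)^2}{2\sigma^2}.
$$

Put $A=120\exp(2(M+1)(t+1)\epsilon)$ and $E=\{S:\hat R\le\kappa,\ R>A\kappa\}$. Assume for contradiction that $P^n(E)>\delta$.

Let $m$ be the least multiple of $2^M$ with $m\ge\log(1/\delta)$. Since $\kappa\ge2/n$,
$$
m\le\log(1/\delta)+2\log(2/\kappa)\le n\kappa .
$$
Put $N_l=2^{l-M}m$ for $l=0,\dots,M$.

**Step 1: the experiment.** Draw $S$ from $P^n$ conditioned on $E$, and let $W$ be its SVM solution. Given $S$, draw independent lists $B,B_0,\dots,B_M$, of lengths $m,N_0,\dots,N_M$. Their entries are i.i.d. with density $\psi_W/P\psi_W$ with respect to $P$. Attach the mark $c(z)=\mathbf 1[\langle W,z\rangle<1]$ to each entry $z$ of $B_0,\dots,B_M$.

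Next draw a uniform injection $\pi:[m]\to[n+m]$. Form a list $S^+$ of length $n+m$ by placing the $i$th entry of $B$ at position $\pi(i)$, and filling the other positions with $S$ in order.

The outcome consists of $S^+$, the marked lists $B_0,\dots,B_M$, and $\pi$. It determines $S$ and $B$. As base measure take $P$ for every vector, and counting measure for the marks and for $\pi$. On outcomes with $S\in E$ and correct marks, the density is
$$
f_1=\frac1{P^n(E)}\,\frac{n!}{(n+m)!}\ \ell_W(B;P)\prod_{l=0}^M\ell_W(B_l;P).
$$

**Step 2: estimating $W$ without $\pi$.** Let $w^+(\cdot)$ be the perturbed SVM on $S^+$ with constant $C$. By (3),
$$
W=w^+(b),\qquad b=C\sum_{z\in B}c(z)\,z .
$$
We approximate $b$ by sampling, as in Maurey's empirical method. Set
$$
b_l=\frac{Cm}{N_l}\sum_{z\in B_l}c(z)\,z,\qquad V_l=w^+(b_l).
$$
Here the values $c(z)$ are read from the marks. So $V_l$ is a function of $S^+$ and the marked list $B_l$ only.

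Given $S$, the vectors $b$ and $b_l$ are independent and have the same mean. By (4),
$$
\mathbb E\|W-V_l\|^2\le C^2m+C^2m^2/N_l\le2C^2m^2/N_l . \tag{8}
$$

**Step 3: a comparison density.** Put $s_l^2=2Cm\sigma/(N_l(t+1))$, and let $\nu^+$ be the counting measure of the list $S^+$. Define
$$
f_0=2^{-\sum_lN_l}\ \Bigl(\prod_{l=1}^M\bar\ell_{V_{l-1},s_l}(B_l;P)\Bigr)\ \bar\ell_{V_M,s_M}(B;\nu^+).
$$
This function has total mass at most $1$. To see this, first sum over $\pi$. For each $w$, the sum of $\ell_w(B;\nu^+)$ over all maps $[m]\to[n+m]$ equals $1$, so its sum over injections is at most $1$. Then integrate out $B_M,B_{M-1},\dots,B_0$ with their marks, in that order, and finally $S^+$.

By Jensen's inequality, it follows that $\mathbb E\log(f_1/f_0)\ge0$ in the experiment.

**Step 4: the contradiction.** We have
$$
\begin{aligned}
\log\frac{f_1}{f_0}={}&\log\frac1{P^n(E)}+\log\frac{n!}{(n+m)!}+\sum_lN_l\log2+\log\ell_W(B_0;P)\\
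&+\sum_{l=1}^M\log\frac{\ell_W(B_l;P)}{\bar\ell_{V_{l-1},s_l}(B_l;P)}+\log\frac{\ell_W(B;\nu^+)}{\bar\ell_{V_M,s_M}(B;\nu^+)}+m\log\frac{\nu^+\psi_W}{P\psi_W}.
\end{aligned}
$$
The four terms on the first line are at most $m$, $-m\log n$, $2m\log2$ and $N_0\log(2/\kappa)\le m$, respectively.

By Lemma 7 and (8), each of the next $M+1$ terms has expectation at most
$$
\frac{4C^2m^2/N_l}{2s_l^2}+\frac{N_ls_l^2(t+1)^2}{2\sigma^2}=2m(t+1)\epsilon ,
$$
where $l=M$ is used for the term involving $\nu^+$.

Finally, $S\in E$ gives $\nu^+\psi_W\le2n\kappa+2m\le4n\kappa$ and $P\psi_W>A\kappa$. Adding these estimates and dividing by $m$,
$$
0\le2+\log16+2(M+1)(t+1)\epsilon-\log A=\log(16e^2/120)<0 .
$$
This contradiction proves the theorem. ∎

## 5 Discussion

The best asymptotic certificate for the randomized SVM, as a function of the training error and $C/\sigma$, is $\Phi(\Phi^{-1}(\hat R)+C/\sigma)$. A better prior cannot reach it through the PAC-Bayes-kl bound. That route stops at a divergence of $\epsilon^2/2$ per example, the value attained by Theorem 4.

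Two quantitative questions remain. We do not know whether the logarithmic remainder in Theorem 2 can be made polynomial in $n$. Nor do we know whether the factor $M$ in Theorem 5 can be removed. Our lower bounds are worst-case statements in which the distribution depends on $n$, so certificates that also inspect the Gram matrix may do better on a particular problem.

## A Proof of Lemma 7

Let $g$ be standard normal. We first show that, for all real $x$ and all $v\ge0$,
$$
\mathbb E\log\psi(x+vg)\ge\log\psi(x)-\frac{v^2}2,\qquad\mathbb E\,\psi(x+vg)\le e^{t(t+1)v^2/2}\,\psi(x). \tag{9}
$$

The function
$$
e^{x^2/2}\psi(x)=\kappa e^{x^2/2}+\int_0^\infty e^{-xy}\,\Phi'(y)\,dy
$$
is a positive mixture of log-convex functions, so it is log-convex. Jensen's inequality applied to $\log\psi(x)+x^2/2$ gives the first part of (9).

For the second part, we check that $\psi''(x)=x\Phi'(x)$ is at most $t(t+1)\psi(x)$.

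- For $x\le0$ this is clear.
- For $0\le x\le t$ it follows from the Mills ratio bound $\Phi'(x)\le(x+1)\Phi(-x)$.
- For $x>t$, since $t\ge1$, we have $x\Phi'(x)\le t\Phi'(t)\le t\kappa$.

The function $y\mapsto\mathbb E\,\psi(x+\sqrt y\,g)$ has derivative $\frac12\mathbb E\,\psi''(x+\sqrt y\,g)$. Grönwall's inequality now gives the second part of (9).

Change of measure from $\mathcal N(V,s^2I)$ to $\mathcal N(W,s^2I)$ gives
$$
\log\bar\ell_{V,s}(B;\nu)\ge\mathbb E_{w\sim\mathcal N(W,s^2I)}\log\ell_w(B;\nu)-\frac{\|W-V\|^2}{2s^2}.
$$
Apply (9) with $v=s/\sigma$. The first inequality handles each numerator of $\ell_w$. The second handles each denominator, through $\mathbb E\log\nu\psi_w\le\log\mathbb E\,\nu\psi_w$. The expectation on the right is therefore at least
$$
\log\ell_W(B;\nu)-|B|\,(t^2+t+1)\,\frac{s^2}{2\sigma^2}.
$$
Since $t^2+t+1\le(t+1)^2$, the lemma follows. ∎

## B Gaussian distributions in infinite dimension

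We use the convention of Rivasplata et al. Identify $\mathcal H$ with $\ell_2$, and let $\mathcal N(V,s^2I)$ be the product of the laws $\mathcal N(V_j,s^2)$ on $\mathbb R^{\mathbb N}$. Priors are probability measures on the same space.

Define $\langle w,z\rangle=\sum_jw_jz_j$ when the series converges, and $0$ otherwise. This function is jointly measurable. For each unit vector $z$, its law under $\mathcal N(V,s^2I)$ is $\mathcal N(\langle V,z\rangle,s^2)$. By additivity of relative entropy over coordinates,
$$
KL\bigl(\mathcal N(W,s^2I)\,\|\,\mathcal N(V,s^2I)\bigr)=\frac{\|W-V\|^2}{2s^2}.
$$
The proofs use no other properties of these measures.
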